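# Lower bounds for control variates in deterministic sweep Gibbs sampling of attractive spin systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the variance reduction that the control variate estimators of Berg, Zhu and Clayton (2019) can deliver when the target is an attractive distribution of binary spins. For single-site sweeps with fixed weights, and for arbitrary weights when the integrand is increasing, the fraction of the asymptotic variance removed is at most $(\kappa\chi/\tau)^{1/2}$. Here $\kappa$ is an average kurtosis of the increments of the control variate, $\chi$ is the susceptibility, and $\tau$ is the autocorrelation time of the integrand. The basis may have any size and need not be local. The bound is asymptotically attained at every level in $(0,1]$, and it fails without attractiveness. For the critical Ising model on an $n\times n$ grid with free boundary, the schemes covered by the bound need $\kappa\ge n^{1/4-o(1)}$ to halve the variance for the magnetization or the sufficient statistic. For these two integrands we also show, with no condition on tails, that fixed weight schemes remove a polynomially small fraction of the variance even when the range of the basis functions is a small power of $n$.

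## 1 Introduction

Markov chain Monte Carlo estimates the mean of a function $g$ under a distribution $\pi$ by the average $M^{-1}\sum_{t<M}g(X_t)$ along a chain that preserves $\pi$. On a finite state space this average is asymptotically normal, and its asymptotic variance determines how long the chain must be run. Near a phase transition the variance can be very large.

Control variates reduce the variance without changing the chain, by adding terms of known mean. Dellaportas and Kontoyiannis (2012) built such terms for reversible chains from basis functions and their one-step conditional expectations. Berg, Zhu and Clayton (2019), henceforth BZC, carried the construction over to deterministic sweeps. They found the optimal weights for a given basis, showed that the optimal fixed weight of a Gibbs sampler involves no autocovariances, and reported gains for the Ising model. They left the choice of basis for future work. South and Sutton (2024) survey the area, and Bedaque and Oh (2024) use neural networks as control variates in lattice field theory.

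We ask how much a better basis could achieve. A basis containing the Poisson equation solutions gives zero variance, so a lower bound has to identify a property that every successful basis must have. For attractive spin systems we show that one such property is heavy tails. When the autocorrelation time $\tau$ is much larger than the susceptibility $\chi$, the Monte Carlo error is produced by rare updates, and a control variate with light-tailed increments is nearly uncorrelated with it. Theorem 1 makes this a sharp inequality for single-site sweeps with fixed weights, and for all weights if $g$ is increasing. It gives a weaker bound in the remaining cases.

We then consider the Ising example of BZC at the critical temperature, with free boundary. We prove that $\tau/\chi\ge n^{1/4-o(1)}$ for the magnetization and the sufficient statistic. Theorem 2 treats fixed weight schemes with arbitrary tails, and shows that they need basis functions of polynomially large range. We know of no earlier published lower bound of either kind.

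The main tool is a Laplacian on the edges of the configuration hypercube whose semigroup preserves positivity. It is a discrete analogue of the operator that Helffer and Sjöstrand (1994) used for continuous spins. The Ising estimates build on Gosset and Huang (2016), Masaoka, Soejima and Watanabe (2025), and Lubetzky and Sly (2012).

Section 2 sets up notation and Section 3 states the results. Section 4 relates them to earlier work, Section 5 gives examples showing sharpness, and Section 6 lists what remains open.

## 2 Sweeps, control variates, and notation

### 2.1 Deterministic sweeps

Let $\Lambda$ be a finite ordered set of sites, and let $\pi$ be a positive distribution on $X=\{-1,1\}^\Lambda$. We take $\pi$ to be a Markov random field for a graph on $\Lambda$ of maximum degree $\Delta$, and write $i\sim j$ for neighbors. The graph may be complete. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\pi)$, and $\|\cdot\|_q$ for the $L^q(\pi)$ norm. For families of functions $z=(z_i)_{i\in\Lambda}$ we put $\langle z,z'\rangle=\sum_i\langle z_i,z_i'\rangle$ and $\|z\|^2=\langle z,z\rangle$.

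The Gibbs kernel at site $i$ is the orthogonal projection $\Pi_i\phi=E(\phi\mid x_{-i})$. Kernels at non-neighboring sites commute. Define
$$D_i=I-\Pi_i,\qquad D\phi=(D_i\phi)_i,\qquad L=\sum_iD_i,\qquad \mathcal E(\phi)=\langle\phi,L\phi\rangle=\|D\phi\|^2 .$$

A *sweep* is an ordered partition $W_1,\dots,W_K$ of $\Lambda$ in which no block contains two neighbors. Its kernels are $H_k=\prod_{i\in W_k}\Pi_i$, with indices read modulo $K$, and $X_{t+1}$ is drawn from $H_{t+1}(X_t,\cdot)$. The sweep is *single-site* if every block is one site. The raster sweep of BZC is single-site, and their checkerboard sweep has $K=2$.

### 2.2 Control variate schemes

Let $g\neq0$ be a real function with mean zero. A *scheme* consists of a basis $f:X\to\mathbb R^p$ and weights $C_1,\dots,C_K\in\mathbb R^p$. With $f_k=C_k^Tf$, its estimator is $S_M/M$, where
$$S_M=\sum_{t=0}^{M-1}\{g(X_t)-f_{t+1}(X_t)+H_{t+1}f_{t+2}(X_t)\}.$$
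The weights are *fixed* if $C_1=\dots=C_K$. Rao-Blackwellization is the case $f_k=g$.

We measure time in sweeps, so $\Sigma_C$ denotes the asymptotic variance of $(M/K)^{1/2}S_M/M$. Its value for the empirical average is $\Sigma_0$, and $1-\Sigma_C/\Sigma_0$ is the *fraction removed*.

Let $\hat g_k=g+H_kg+H_kH_{k+1}g+\cdots$, so that $\hat g_k=g+H_k\hat g_{k+1}$. Theorem 1 of BZC, in our normalization, states that
$$\Sigma_C=K^{-2}\sum_k\|(I-H_k)(\hat g_{k+1}-f_{k+1})\|^2 .$$
For $i\in W_k$ let $G_i=D_i\prod_{j\in W_k,\,j>i}\Pi_j$. Within a block these are mutually orthogonal projections with sum $I-H_k$. Put $u_i=G_i\hat g_{k+1}/K$ and $v_i=G_if_{k+1}/K$. Then
$$\Sigma_C=\|u-v\|^2,\qquad \Sigma_0=\|u\|^2,\qquad \sum_iu_i=g, \tag{1}$$
where the last identity follows by summing $(I-H_k)\hat g_{k+1}=\hat g_{k+1}-\hat g_k+g$ over $k$. Up to scale, $v_i$ is the martingale increment that the control variate receives when site $i$ is updated.

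### 2.3 Kurtosis, susceptibility, and autocorrelation time

The *kurtosis* of a scheme is
$$\kappa=\Big(\sum_i\|v_i\|_4^2\Big/\sum_i\|v_i\|^2\Big)^2,$$
with $\kappa=1$ if $v=0$. It is at most the largest of the ordinary kurtoses $\|v_i\|_4^4/\|v_i\|^4$. The *susceptibility* $\chi$ is the largest eigenvalue of the covariance matrix of the spins.

Let $w$ be the mean zero solution of $Lw=g$, and define
$$\Sigma_*=\langle g,w\rangle=\|Dw\|^2=\sup_\phi\frac{\langle g,\phi\rangle^2}{\mathcal E(\phi)},\qquad \tau=\frac{\Sigma_*}{\|g\|^2}. \tag{2}$$
Thus $\tau$ is the integrated autocorrelation time of $g$ when each site is updated at rate one. Up to normalization, $\Sigma_*$ is the information bound of Greenwood, McKeague and Wefelmeyer (1998). By (1), $\langle u,Dw\rangle=\Sigma_*$, so $\Sigma_0\ge\Sigma_*$ for every sweep.

## 3 Assumptions and lower bounds

### 3.1 Assumptions

The setting of Section 2 is in force throughout. We use two assumptions on the target.

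**(A.1)** (Attractiveness) For each $i$, $\pi(x_i=1\mid x_{-i})$ is nondecreasing in every other spin.

**(A.2)** (Critical Ising model) $\Lambda=\{1,\dots,n\}^2$ is the nearest neighbor grid with free boundary, and $\pi(x)\propto\exp\{\eta T_2(x)\}$. Here $\eta=\frac12\log(1+\sqrt2)$, and $T_2(x)$ is the sum of $x_ix_j$ over the edges of the grid.

Assumption (A.1) holds for every ferromagnetic Ising model, on any graph and with any external fields. In particular, (A.2) implies (A.1).

Under (A.2) we consider the magnetization $T_1(x)=\sum_ix_i$ and the sufficient statistic $T_2$, which is the integrand used by BZC. Both are centered when used as $g$. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide absolute constants, $n$ exceeds an absolute constant, and distances are in the maximum norm.

### 3.2 Results

All proofs are in the appendices. We begin with the inequality on which the rest depends.

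**Proposition 1.** *Under (A.1), $\sum_i\|D_iw\|_1^2\le\chi\|g\|^2$. If $g$ is increasing, then also $\sum_i\|u_i\|_1^2\le\chi\|g\|^2$ for every sweep.*

By (2), the same sum with $L^2$ norms is $\sum_i\|D_iw\|^2=\tau\|g\|^2$. So the $L^1$ size of the ideal increments is controlled by a static quantity, while their $L^2$ size grows as the chain slows down.

**Theorem 1.** *Assume (A.1). Consider any sweep and any scheme, and put $\varepsilon=(\kappa\chi/\tau)^{1/2}$.*

*(a) If the sweep is single-site and the weights are fixed, or if $g$ is increasing, then*
$$\Sigma_C\ge(1-\varepsilon)\,\Sigma_0 .$$

*(b) In all cases,*
$$\Sigma_C^{1/2}\ge\Sigma_*^{1/2}-(\varepsilon\Sigma_0)^{1/2}\qquad\text{and}\qquad\Sigma_0^{1/2}\le2\Delta\Sigma_*^{1/2}+2\mathcal E(g)^{1/2}.$$

In case (a), halving the variance requires $\kappa\ge\tau/(4\chi)$. Since $\chi\le|\Lambda|$, an autocorrelation time that is exponential in a power of $|\Lambda|$ forces a kurtosis of the same kind. At a critical point $\tau$ and $\chi$ both grow polynomially, and their exponents have to be compared.

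**Proposition 2.** *Under (A.2), $\chi\lesssim n^{7/4}$. For $T_1$ we have $\tau\gtrsim n^2$. For $T_2$ we have $\tau\gtrsim n^2/\log^4n$ and $\|g\|^2\gtrsim n^2$.*

**Corollary 1.** *Assume (A.2).*

*(a) For $T_1$, with any sweep and any weights, the fraction removed is $O(\kappa^{1/2}n^{-1/8})$.*

*(b) For $T_2$, with a single-site sweep and fixed weights, it is $O(\kappa^{1/2}n^{-1/8}\log^2n)$.*

*(c) For $T_2$, with any sweep and any weights, $\kappa=o(n^{1/4}/\log^4n)$ implies $\Sigma_C\ge(1/64-o(1))\Sigma_0$.*

The next corollary gives two classes of bases with unrestricted long-range terms to which this applies. Write each $f_k$ as a multilinear polynomial in the spins.

**Corollary 2.** *Assume (A.2) and a single-site sweep. There is an absolute constant $c>0$ such that $\kappa\lesssim n^{1/8}$ if each $f_k$ satisfies one of the following conditions.*

*(i) Each site shares a monomial with at most $c\log n$ other sites.*

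*(ii) The degree is at most $c\log n/\log\log n$, and all coefficients have the same sign.*

A function has *range* $r\ge1$ if it is a sum of terms, each depending on a set of sites of diameter at most $r$. Such a function can have kurtosis exponential in $r^2$, so Theorem 1 alone reaches only ranges of order $(\log n)^{1/2}$. For fixed weights, a different argument reaches polynomial range.

**Theorem 2.** *Assume (A.2). There are absolute constants $a,b>0$ such that, for every $g$, every sweep, and every fixed weight scheme whose basis functions have range $r$,*
$$1-\Sigma_C/\Sigma_0\lesssim r^bn^{2-a}/\tau .$$
*In particular, for $T_1$ and $T_2$ the fraction removed is $O(r^bn^{-a}\log^4n)$, however many basis functions are used.*

## 4 Theoretical comparisons

### 4.1 Comparison to Berg, Zhu and Clayton (2019)

Suppose the weights are fixed, with $f_k=\phi$. Then (1) gives $\langle u,v\rangle=\langle g,\phi\rangle/K$. This is the cancellation in Corollary 1 of BZC. It implies
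$$\Sigma_0-\Sigma_C\le\frac{\langle g,\phi\rangle^2}{\sum_k\|(I-H_k)\phi\|^2}, \tag{3}$$
with equality for the best multiple of $\phi$. BZC use the cancellation to compute weights. We use it as a constraint, since the gain in (3) is a static quantity and $\Sigma_0$ is not.

The denominator in (3) is at most $\mathcal E(\phi)$, so the basis $f=w$ removes at least $\Sigma_*$. For $T_1$ and $T_2$ under (A.2), this is a fraction $1/64-o(1)$ or more, by Theorem 1(b) and Proposition 2. Hence the least range at which fixed weights remove one percent of the variance lies between a positive power of $n$ and $n$.

### 4.2 Comparison to bounds on critical slowing down

For the magnetization, taking $\phi=g$ in (2) gives the classical bound $\tau\gtrsim\chi$ (Halperin, 1973). Theorem 1 gives a statistical meaning to the slack in that bound: $\tau/\chi$ is a lower bound on the kurtosis of any scheme with zero variance.

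Masaoka, Soejima and Watanabe (2025) proved that the critical spectral gap on a torus of side $n$ is $O(n^{-2}\log^2n)$. A small gap does not show that a given integrand is slow, which is what we need. Proposition 2 uses the same polynomial method, due to Gosset and Huang (2016). We add Bernstein's inequality in the spatial frequency, which shows that $T_1$ and $T_2$ themselves have mass on the slow modes.

## 5 Examples

### 5.1 Ising ring

The bound in Theorem 1(a) cannot be improved at any level, even when $\tau/\chi$ is large.

**Proposition 3.** *Let $\rho\in(0,1]$. There is a sequence of ferromagnetic Ising models with $\Delta=2$, increasing integrands, single-site sweeps and fixed weight schemes for which $\Sigma_C=(1-\rho)\Sigma_0$, $\tau/\chi\to\infty$ and $\varepsilon\to\rho$.*

For $\rho=1$ the model is a long ring with large coupling $\eta$, and $f=g$ is the magnetization. As in the zero variance normal example of BZC, $g$ is an eigenfunction (Glauber, 1963). Here $\chi\sim e^{2\eta}$ and $\tau\sim e^{4\eta}/2$. The increments are concentrated at domain walls, and their kurtosis $\kappa\sim e^{2\eta}/2$ is asymptotically the least that Theorem 1 allows.

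### 5.2 A target that is not attractive

Let $y$ follow the ring model on $N$ sites. Let $x_1,\dots,x_N$ be fair spins independent of each other and of $y$, and put $x_j'=x_jy_j$. Take $(x,x')$ as the state. Its $2N$ spins are uncorrelated, so $\chi=1$.

Updating $x_j$ or $x_j'$ performs a Gibbs update of $y_j$. The sweep $x_1,\dots,x_N,x_1',\dots,x_N'$ therefore runs two sweeps of the ring, and $f=g=\sum_jy_j$ again gives zero variance. The kurtosis is unchanged and $\tau$ is halved, so $\varepsilon^2\sim e^{-2\eta}\to0$. Thus Theorem 1(a) fails without (A.1).

## 6 Conclusions and discussion

For attractive binary targets with $\tau\gg\chi$, enlarging the basis does not by itself help the schemes covered by Theorem 1(a). The basis must be able to single out the rare updates that move the slow modes. In the critical Ising model, a fixed weight basis must in addition have polynomial range.

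The results have three limitations. For $T_2$ with general weights we prove only that light-tailed schemes gain a bounded factor. Theorem 2 requires fixed weights and does not decide whether every range $r=o(n)$ fails. Finally, Metropolis sweeps are not covered.

# Supplementary material

Appendix A proves Lemmas 1–7. Appendix B proves the results of Sections 3 and 5.

## A Proofs of Lemmas

### The edge Laplacian

An edge $e=(e^-,e^+)$ of the hypercube $X$ in direction $i$ is a pair of configurations that differ only at $i$, with $e^+_i=1$. Put
$$c(e)=\frac{\pi(e^-)\pi(e^+)}{\pi(e^-)+\pi(e^+)},\qquad\nabla\phi(e)=\phi(e^+)-\phi(e^-),\qquad(\omega,\omega')=\sum_ec(e)\omega(e)\omega'(e).$$
Conditioning on $x_{-i}$ gives, with sums over the edges in direction $i$,
$$\|D_i\phi\|^2=\sum c(e)\nabla\phi(e)^2,\qquad\|D_i\phi\|_1=2\sum c(e)|\nabla\phi(e)|. \tag{4}$$
In particular $\nabla^*\nabla=L$.

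**Lemma 1.** *Under (A.1) there is an operator $\mathcal H$ on edge functions, self-adjoint and positive definite for $(\cdot,\cdot)$, such that $\mathcal H\nabla=\nabla L$ and $\mathcal H^{-1/2}$ has nonnegative entries.*

*Proof.* We use a weighted Hodge Laplacian (see Lim, 2020) and choose its weights using (A.1). Let $e_i(y)$ be the edge at $y$ in direction $i$. Then
$$\|\nabla^*\omega\|^2=\sum_y\pi(y)^{-1}\Big\{\sum_iy_i\,c(e_i(y))\,\omega(e_i(y))\Big\}^2 .$$
Consider a square $s$ of the hypercube in directions $i,j$, with corners labelled by $(y_i,y_j)$. Put
$$\operatorname{curl}_s\omega=\omega(--,+-)+\omega(+-,++)-\omega(--,-+)-\omega(-+,++).$$
For a corner $y$ of $s$, let $\beta(y)=c(e_i(y))c(e_j(y))/\pi(y)$.

Let $y$ be a corner with $y_i=y_j$, and let $y'$ be a corner with $y'_i\ne y'_j$. They share an edge $e$, say in direction $j$. Then $\beta(y)/c(e)$ and $\beta(y')/c(e)$ are the probabilities that $\Pi_i$ flips spin $i$ from $y$ and from $y'$. By (A.1), $\beta(y)\le\beta(y')$. So we can choose $\lambda_s>0$ with
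$$\max\{\beta(++),\beta(--)\}\le\lambda_s\le\min\{\beta(+-),\beta(-+)\}.$$
Define the self-adjoint operator $\mathcal H$ by
$$(\omega,\mathcal H\omega)=\|\nabla^*\omega\|^2+\sum_s\lambda_s(\operatorname{curl}_s\omega)^2 .$$
Gradients have zero curl, so $\mathcal H\nabla=\nabla L$. If the form vanishes at $\omega$, then $\omega$ has zero curl and hence equals some $\nabla\phi$. Then $L\phi=0$, so $\omega=0$. Thus $\mathcal H$ is positive definite.

Two distinct edges lie in at most one common square $s$. If they meet at $y$, their product has coefficient $2y_iy_j\{\beta(y)-\lambda_s\}\le0$ in the form. If they are opposite sides of $s$, the coefficient is $-2\lambda_s$. Otherwise it is zero. So $\mathcal H$ has nonpositive off-diagonal entries, and $e^{-t\mathcal H}$ has nonnegative entries. The same holds for $\mathcal H^{-1/2}=\Gamma(1/2)^{-1}\int_0^\infty t^{-1/2}e^{-t\mathcal H}dt$. ∎

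### Slow integrands

Lemma 2 is the main step in the proof of the detectability lemma by Anshu, Arad and Vidick (2016).

**Lemma 2.** *For $i\notin W_k$, $\ \|D_iH_k\psi\|\le\|D_i\psi\|+\sum_{j\in W_k,\,j\sim i}\|G_j\psi\|$.*

*Proof.* Apply the kernels $\Pi_j$, $j\in W_k$, to $\psi$ in decreasing order of $j$, and track the seminorm $\|D_i\cdot\|$. Step $j$ subtracts $G_j\psi$, so it raises the seminorm by at most $\|G_j\psi\|$. If $j\not\sim i$, then $\Pi_j$ commutes with $D_i$ and the seminorm does not increase. ∎

**Lemma 3.** *Let $\pi$ be a Markov random field on the $n\times n$ grid. Let $g=\sum_{j=1}^ng_j$, where $g_j$ has mean zero and depends only on columns $j$ and $j+1$, and suppose $\langle g_j,g_k\rangle\ge0$ for all $j,k$. Put $\xi^2=\sum_{j,k}(j-k)^2\langle g_j,g_k\rangle/\|g\|^2$. If $\xi\ge3$, then $\tau\ge\xi^4/(2000n^2)$.*

*Proof.* Let $H_1,H_2$ be the checkerboard kernels and let $R=H_1H_2H_1$, so that $0\le R\le I$. For any $\phi$, put $\psi=H_2H_1\phi$. Then $D_iH_1\psi=0$ for $i\in W_1$, and $D_i\psi=0$ for $i\in W_2$. Lemma 2 and $\Delta\le4$ give
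$$\mathcal E(R\phi)\le16\|(I-H_1)\psi\|^2=16\langle\phi,(R-R^2)\phi\rangle. \tag{5}$$

Let $m=\lfloor(\xi-1)/2\rfloor$, so that $m\ge\xi/5$ and $2m+1\le\xi$. Define a polynomial $q$ of degree $m-1$ by $q(\cos^2\alpha)=\sin^2(m\alpha)/(m\sin\alpha)^2$. Then $q(1)=1$, and on $[0,1]$ we have $0\le q\le1$ and $(1-s)q(s)\le m^{-2}$. Put $P=Rq(R)$. By (5), $\mathcal E(Pg)\le16m^{-2}\langle g,Pg\rangle$. Taking $\phi=Pg$ in (2) gives
$$\Sigma_*\ge m^2\langle g,Pg\rangle/16. \tag{6}$$

If $\phi$ and $\phi'$ depend on disjoint sets of sites, then $\langle\phi,H_k\phi'\rangle=\langle\phi,\phi'\rangle$, because the spins in $W_k$ are conditionally independent given the rest. Also, $H_k$ extends the set of sites on which a function depends by distance at most one. For $1\le l\le m$, the power $R^l$ is a product of $2l+1$ kernels $H_k$. Removing them one at a time shows that $\langle g_j,(I-P)g_k\rangle=0$ when $|j-k|>2m+1$.

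Define
$$S(\theta)=\sum_{j,k}\langle g_j,g_k\rangle\cos\{(j-k)\theta\},\qquad F(\theta)=\sum_{j,k}\langle g_j,(I-P)g_k\rangle\cos\{(j-k)\theta\}.$$
Then $F$ is an even trigonometric polynomial of degree at most $\xi$. Applying $0\le P\le I$ to $\sum_j\cos(j\theta)g_j$ and $\sum_j\sin(j\theta)g_j$ gives $0\le F\le S$. Nonnegativity of the covariances gives $S\le S(0)=\|g\|^2$. Bernstein's inequality, applied to $F-\|g\|^2/2$, now yields $|F''|\le\xi^2\|g\|^2/2$. Since $F'(0)=0$,
$$F(0)\le S(1/n)+\xi^2\|g\|^2/(4n^2).$$
Using $1-\cos t\ge11t^2/24$ for $|t|\le1$, we obtain
$$\langle g,Pg\rangle=S(0)-F(0)\ge\Big(\frac{11}{24}-\frac14\Big)\frac{\xi^2\|g\|^2}{n^2}\ge\frac{\xi^2\|g\|^2}{5n^2}.$$
Substituting in (6) proves the lemma. ∎

### The critical Ising model

From here on (A.2) holds, edges are edges of the grid, and $x_e=x_ix_j$ for $e=\{i,j\}$. We use Griffiths' inequalities. We also use the FKG inequality, monotonicity, the domain Markov property and the Edwards–Sokal coupling for the random-cluster model (Grimmett, 2006).

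For $V\subset\Lambda$, let $\varphi_V$ be the critical random-cluster measure with cluster weight 2 on the edges meeting $V$, with all other sites wired together. Given the spins outside $V$, the bonds in the coupling have law $\varphi_V$ conditioned on a decreasing event, namely that no open path joins two outside sites of opposite spin. Paths never use the wiring.

We need three further results.

**(F1)** (Wu, 1966) In the full plane, $Ex_ix_j\lesssim|i-j|^{-1/4}$.

**(F2)** (Chelkak, Hongler and Izyurov, 2021, Theorems 1.2–1.3 and Section 7.1; see also Hongler and Smirnov, 2013) Rescale a square of side $n$, with free or plus boundary, to unit size. The correlations of the variables $n^{1/8}x_i$ and $n(x_e-2^{-1/2})$ converge to conformally covariant limits, uniformly over points that stay away from each other and from the boundary. In the half-plane with free boundary, the two-spin limit is positive, and the limiting covariance of two edge variables is a positive multiple of $|z-z'|^{-2}-|z-\bar z'|^{-2}>0$.

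**(F3)** (Duminil-Copin, Hongler and Nolin, 2011) For rectangles of bounded aspect ratio, the probability of an open crossing is bounded away from 1, uniformly in the size and the boundary condition.

By FKG and monotonicity, (F3) extends to lengthwise crossings of longer rectangles and to crossings of square annuli whose radii have ratio at least $4/3$. It remains true when edges are deleted. We write $1-c_0$ for the resulting bound.

Lemmas 4 and 5 follow Lubetzky and Sly (2012). We include proofs in the form we need.

**Lemma 4.** *Let $B\subset V\subset\Lambda$ and $\Gamma\subset\Lambda\setminus V$. Let $\delta$ be the $\varphi_V$-probability that no open path joins $B$ to $\Gamma$. Condition on the spins outside $V\cup\Gamma$. Then there is a distribution $\nu$, not depending on $x_\Gamma$, with $\pi(x_B=\cdot\mid x_{\Lambda\setminus V})\ge\delta\nu$. The maximal correlation between $x_B$ and $x_\Gamma$ is at most $(1-\delta)^{1/2}$.*

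*Proof.* Explore the open cluster $\mathcal C$ of $\Gamma$ in a sample $\omega'$ from $\varphi_V$, one edge at a time. On the same edges, sample the bonds $\omega$ of the coupling given $x_{\Lambda\setminus V}$. By FKG and monotonicity this can be done with $\omega\le\omega'$. At the end, every edge leaving $\mathcal C$ is closed in $\omega$. So the spins of $V\setminus\mathcal C$ follow the Ising model with $\mathcal C$ deleted, which does not involve $x_\Gamma$. The law of $\mathcal C$ does not involve $x_\Gamma$ either, and $\mathcal C$ misses $B$ with probability $\delta$. Take for $\nu$ the law of $x_B$ given this event.

The squared maximal correlation is the second eigenvalue of the reversible kernel $x_B\to x_\Gamma\to x_B$. This kernel dominates $\delta\nu$, so that eigenvalue is at most $1-\delta$. ∎

**Lemma 5.** *If $R\subset\Lambda$ is a rectangle with sides at most $m$, where $m\ge2$, then*
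$$\|\phi-E(\phi\mid x_{\Lambda\setminus R})\|^2\le m^{O(1)}\sum_{i\in R}\|D_i\phi\|^2 .$$

*Proof.* Write $Q(R)$ for the left side. If both sides of $R$ are below 12, there are finitely many conditional laws, each positive, and the bound holds with a constant.

Otherwise let $l$ be the longer side, and let $R_1,R_2$ be the two end pieces of length $\lfloor l/3\rfloor$. Apply Lemma 4 with $V=R\setminus R_1$, $\Gamma=R_1$ and $B=R_2$. By (F3), the maximal correlation between $x_{R_1}$ and $x_{R_2}$ given $x_{\Lambda\setminus R}$ is at most $1-c$ for an absolute $c>0$. The sum of the two corresponding conditional expectation operators therefore has norm at most $2-c$ on conditionally centered functions. Hence
$$Q(R)\le c^{-1}\{Q(R\setminus R_1)+Q(R\setminus R_2)\}.$$
Each step multiplies the area by at most $3/4$, so the recursion has depth $O(\log m)$. ∎

**Lemma 6.** $\operatorname{Var}T_2\lesssim n^2\log^2n$.

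*Proof.* We first use a standard mixing argument. Take concentric boxes of radii $\rho\ge2$ and $4\rho$ inside $\Lambda$, centered at an endpoint of $e$. Let $\zeta$ and $\zeta'$ be the spins on their boundaries, and let $V$ be the set of sites strictly between these boundaries. Then
$$\pi(\zeta,\zeta')=h(\zeta)h'(\zeta')\varphi_V(A_{\zeta\zeta'})$$
for some functions $h,h'$, where $A_{\zeta\zeta'}$ is the event that no open path joins opposite boundary spins. Let $A_\zeta$ forbid only such paths within radius $2\rho$, and let $A_{\zeta'}$ forbid only such paths at radius $3\rho$ or more.

The event $A_{\zeta\zeta'}$ implies $A_\zeta\cap A_{\zeta'}$. The converse holds when the annuli with radii $(\rho,2\rho)$ and $(3\rho,4\rho)$ are not crossed. So FKG gives $\varphi_V(A_{\zeta\zeta'})\ge c_0^2\varphi_V(A_\zeta)\varphi_V(A_{\zeta'})$.

For an upper bound, let $\varphi'$ be $\varphi_V$ with all edges between sites of radius at least $3\rho$ conditioned to be closed. By monotonicity, $\varphi_V(A_\zeta\mid A_{\zeta'})\le\varphi'(A_\zeta)$. Now reveal, under $\varphi_V$, the open cluster of those sites. With probability at least $c_0$ it does not reach radius $2\rho$. The remaining edges then have law $\varphi'$ with further edges closed, so $\varphi_V(A_\zeta)\ge c_0\varphi'(A_\zeta)$. Hence $\varphi_V(A_{\zeta\zeta'})\le c_0^{-1}\varphi_V(A_\zeta)\varphi_V(A_{\zeta'})$. The two bounds give
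$$\pi(\zeta\mid\zeta')\lesssim\pi(\zeta). \tag{7}$$

Let $Y=E(x_e\mid\zeta)-Ex_e$. In the coupling, the probability that $e$ is open is proportional to the probability that $x_e=1$. So by FKG, $E(x_e\mid\zeta)$ is largest when $\zeta$ is all plus. By Griffiths' inequalities, $Ex_e$ is at least its value in the inner box with free boundary. Thus (F2) gives $Y\lesssim1/\rho$. As $EY=0$, we get $E|Y|\lesssim1/\rho$. Then (7) yields $|E(x_e\mid\zeta')-Ex_e|\lesssim1/\rho$ for every $\zeta'$.

For edges $e,e'$, let $d$ be one plus their distance, and let $d_e$ be one plus the distance from $e$ to the boundary of $\Lambda$. Place disjoint boxes around the two edges, with radii of order $\min(d,d_e)$ and $\min(d,d_{e'})$. Where there is no room for a box, use the bound $|x_e|\le1$ instead. The Markov property gives
$$\operatorname{Cov}(x_e,x_{e'})\lesssim(d^{-1}+d_e^{-1})(d^{-1}+d_{e'}^{-1}).$$
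Now sum, using $\sum_{e'}d^{-2}\lesssim\log n$, $\sum_{e'}d^{-1}\lesssim n$ and $\sum_ed_e^{-1}\lesssim n\log n$. ∎

**Lemma 7.** *There is an absolute $a>0$ such that every $\phi$ of range $r$ satisfies $\operatorname{Var}\phi\le(2r)^{O(1)}n^{2-a}\mathcal E(\phi)$.*

*Proof.* The terms in a given representation of $\phi$ may be large and cancel. We construct another representation whose terms are controlled by $\mathcal E(\phi)$, by erasing the configuration with local random operations.

*Geometry.* Let $m=2r$. A *node* is a site with both coordinates divisible by $m$. The sites with exactly one such coordinate form *segments*, and the remaining sites form rectangular *faces*. To the segment $B=\{(s,0):0<s<m\}$ attach the diamond
$$V=\{(s,t):|t|<\min(s,m-s)\}.$$
Do likewise for its translates and rotations, and intersect all sets with $\Lambda$. Distinct diamonds are disjoint and non-adjacent, and a diamond contains no node and no other segment.

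Apart from at most eight sites near its ends, $B$ can be covered by $O(\log m)$ boxes whose doubles lie in the untruncated diamond. Require that none of the corresponding annuli is crossed, and that all edges at the exceptional sites are closed. By (F3) and FKG this has $\varphi_V$-probability at least $m^{-O(1)}$. Lemma 4, with $\Gamma=\Lambda\setminus V$, gives a fixed distribution $\nu_B$ such that
$$\nu_B\le m^{O(1)}\pi(x_B=\cdot\mid x_{\Lambda\setminus V})\quad\text{for all }x. \tag{8}$$

*Erasure.* Start from $Y_0\sim\pi$ and perform three layers of operations, one operation at a time.

1. For each segment, draw $x_B$ from $\nu_B$. Then redraw $x_{V\setminus B}$ from its conditional law under $\pi$.
2. Set each node to $+1$.
3. Redraw each face from its conditional law under $\pi$.

Let $Y_j$ be the state after $j$ operations. After two layers, the nodes and segments are independent of $Y_0$. Hence the final state is independent of $Y_0$.

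Each operation $O$ satisfies $\pi O\le m^{O(1)}\pi$. This follows from (8) for segments, from the bounded interaction for nodes, and from stationarity for faces. Operations in the same layer do not read each other's output. So the restriction of $Y_j$ to a set $U$ of diameter $O(m)$ depends only on the spins of $Y_0$ within distance $O(m)$ of $U$. It is also unchanged if we omit all but the $O(1)$ operations within that distance. Consequently its law is at most $m^{O(1)}$ times the marginal of $\pi$ on $U$.

*The new representation.* Operation $j$ changes spins only in a rectangle $R_j$ with sides at most $m$, and each site lies in $O(1)$ of these rectangles. Put $\psi_j=\phi-E(\phi\mid x_{\Lambda\setminus R_j})$. Because $\phi$ has range $r$, the function $\psi_j$ depends only on sites within distance $r$ of $R_j$. Define
$$\phi_j(x)=E\{\phi(Y_{j-1})-\phi(Y_j)\mid Y_0=x\}=E\{\psi_j(Y_{j-1})-\psi_j(Y_j)\mid Y_0=x\}.$$
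Then $\phi-\sum_j\phi_j$ is constant, and $\phi_j$ depends only on the set $B_j$ of sites within distance $O(m)$ of $R_j$. Jensen's inequality and the bound on local laws give $\|\phi_j\|^2\le m^{O(1)}\|\psi_j\|^2$. By Lemma 5,
$$\sum_j\|\phi_j\|^2\le m^{O(1)}\mathcal E(\phi). \tag{9}$$

*Summation.* If $B_j$ and $B_k$ are at distance $d$, they are separated by at least $\log_2(1+d/m)-O(1)$ disjoint annuli of ratio 2. Apply (F3) in each annulus, and then Lemma 4 with $B=B_j$, $\Gamma=B_k$ and $V=\Lambda\setminus B_k$. The correlation of $\phi_j$ and $\phi_k$ is then $O\{(1+d/m)^{-a}\}$ for an absolute $a\in(0,1)$. For each $j$, these bounds sum over $k$ to $O(n^{2-a})$. Hence $\operatorname{Var}\phi\lesssim n^{2-a}\sum_j\|\phi_j\|^2$, and (9) completes the proof. ∎

## B Proofs of Theorems, Corollaries, and Propositions

**Proof of Proposition 1.** On mean zero functions, Lemma 1 gives $\mathcal H^{-1/2}\nabla=\nabla L^{-1/2}$. The map $\nabla L^{-1/2}$ is an isometry because $\nabla^*\nabla=L$. Since $\nabla w=\mathcal H^{-1/2}\nabla L^{-1/2}g$ and $\mathcal H^{-1/2}$ has nonnegative entries, we have the pointwise bound
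$$|\nabla w|\le\mathcal H^{-1/2}|\nabla L^{-1/2}g|.$$
Let $\alpha_i\ge0$ and $\ell=\sum_i\alpha_i(x_i-Ex_i)$. Then $\nabla\ell=2\alpha_i$ on edges in direction $i$. By (4) and self-adjointness,
$$\sum_i\alpha_i\|D_iw\|_1=(\nabla\ell,|\nabla w|)\le(\nabla L^{-1/2}\ell,|\nabla L^{-1/2}g|)\le\|\ell\|\|g\|.$$
Now $\|\ell\|^2\le\chi\sum_i\alpha_i^2$, and the choice $\alpha_i=\|D_iw\|_1$ proves the first claim.

Under (A.1) each $\Pi_j$ preserves increasing functions. If $g$ is increasing, then $u_i$ is $D_i$ applied to an increasing function, so $x_iu_i\ge0$. Also $\langle x_i,u_j\rangle=0$ for $j\ne i$. By (1), $\|u_i\|_1=\langle x_i,g\rangle$. Hence $\sum_i\alpha_i\|u_i\|_1=\langle\ell,g\rangle\le\|\ell\|\|g\|$, and we conclude as before. ∎

**Proof of Theorem 1.** In the bounds on $\Sigma_C$ we may assume $v\ne0$. Let $z$ be a family with $\sum_i\|z_i\|_1^2\le\chi\|g\|^2$. Hölder's inequality gives $|\langle z_i,v_i\rangle|\le\|z_i\|_{4/3}\|v_i\|_4$ and $\|z_i\|_{4/3}^2\le\|z_i\|_1\|z_i\|$. Two applications of the Cauchy–Schwarz inequality then give
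$$\langle z,v\rangle^2\le\Big(\sum_i\|z_i\|_1\|z_i\|\Big)\kappa^{1/2}\|v\|^2\le\varepsilon\,\Sigma_*^{1/2}\,\|z\|\,\|v\|^2. \tag{10}$$

(a) By (1), $\Sigma_0-\Sigma_C\le\langle u,v\rangle^2/\|v\|^2$. If $g$ is increasing, apply (10) with $z=u$, and use $\Sigma_*\le\Sigma_0$.

If the sweep is single-site and $f_k=\phi$, then $v=D\phi/K$, so
$$\langle u,v\rangle=\langle g,\phi\rangle/K=\langle Dw,v\rangle .$$
Applying (10) with $z=Dw$ gives $\Sigma_0-\Sigma_C\le\varepsilon\Sigma_*\le\varepsilon\Sigma_0$.

(b) Let $tv$ be the orthogonal projection of $u$ on the line through $v$. Then $\|tv\|\le\|u\|$ and $\|u-tv\|\le\|u-v\|$. Using $\langle u,Dw\rangle=\Sigma_*$, and (10) with $z=Dw$, we get
$$\Sigma_C^{1/2}\ge\frac{\langle u-tv,Dw\rangle}{\|Dw\|}\ge\Sigma_*^{1/2}-(\varepsilon\Sigma_0)^{1/2}.$$

For the second inequality put $\gamma_k=\hat g_k/K$, so that $\gamma_k=g/K+H_k\gamma_{k+1}$. Fix $i$, and iterate this identity with Lemma 2 until reaching the block $W_l$ that contains $i$, where $D_i\gamma_l=D_ig/K$. This gives
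$$\|D_i\gamma_k\|\le\|D_ig\|+\sum_{j\sim i}\|u_j\|.$$
Hence $\mathcal E(\gamma_k)^{1/2}\le\mathcal E(g)^{1/2}+\Delta\Sigma_0^{1/2}$. By (2),
$$\Sigma_0=\sum_k\big(\|\gamma_k\|^2-\|\gamma_k-g/K\|^2\big)\le\frac2K\sum_k\langle g,\gamma_k\rangle\le2\Sigma_*^{1/2}\big\{\mathcal E(g)^{1/2}+\Delta\Sigma_0^{1/2}\big\}.$$
Divide by $\Sigma_0^{1/2}$ and use $\Sigma_*\le\Sigma_0$. ∎

**Proof of Proposition 2.** By Griffiths' inequalities, all spin covariances and edge covariances are nonnegative, and $Ex_ix_j$ is at most its full-plane value. Summing (F1) over a row of the covariance matrix gives $\chi\lesssim n^{7/4}$. Hence $\operatorname{Var}T_1\lesssim n^{15/4}$.

Group the centered terms of $T_1$ or $T_2$ by their leftmost column, so that Lemma 3 applies. Fix two squares of side proportional to $n$ whose horizontal separation and distance from the boundary are also proportional to $n$. By (F2), spins in different squares have covariance $\gtrsim n^{-1/4}$, and edges in different squares have covariance $\gtrsim n^{-2}$.

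For $T_1$ this gives $\xi^2\|g\|^2\gtrsim n^{23/4}$, so $\xi\gtrsim n$. For $T_2$ it gives $\|g\|^2\gtrsim n^2$ and $\xi^2\|g\|^2\gtrsim n^4$, so $\xi\gtrsim n/\log n$ by Lemma 6. Lemma 3 yields both bounds on $\tau$. ∎

**Proof of Corollary 1.** Parts (a) and (b) follow from Theorem 1(a) and Proposition 2. In (c) we have $\varepsilon\to0$ and $\mathcal E(T_2)\lesssim n^2=o(\Sigma_*)$. Theorem 1(b) gives $\Sigma_0^{1/2}\le(8+o(1))\Sigma_*^{1/2}$, and then $\Sigma_C^{1/2}\ge(1/8-o(1))\Sigma_0^{1/2}$. ∎

**Proof of Corollary 2.** For $W_k=\{i\}$ we have $Kv_i=(x_i-\Pi_ix_i)\,q$, where $q=\partial f_{k+1}/\partial x_i$. The first factor has modulus between two positive constants, so it suffices to bound $Eq^4/(Eq^2)^2$.

In case (i), $q$ depends on $s\le c\log n$ spins. Each pattern of these spins has probability at least $e^{-O(s)}$, so $\max q^2\le e^{O(s)}Eq^2$. Thus $\kappa\lesssim e^{O(s)}$.

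In case (ii), we may take $q$ to have nonnegative coefficients and degree at most $d$. Let $E_G$ denote expectation when the spins are replaced by centered normal variables with the same covariance. Odd moments vanish under both laws. Each even moment of the spins is at most the sum over pairings of products of covariances (Newman, 1975). By Griffiths' inequalities it is at least any single term of that sum. Gaussian hypercontractivity (Janson, 1997, Chapter 5) gives the middle inequality in
$$Eq^4\le E_Gq^4\le9^d(E_Gq^2)^2\le9^d\{(2d-1)!!\}^2(Eq^2)^2 .$$
Thus $\kappa\lesssim(6d)^{2d}$. In both cases $\kappa\lesssim n^{1/8}$ if $c$ is small enough. ∎

**Proof of Theorem 2.** The function $\phi=C_1^Tf$ has range $r$. Fix $k$, and for $A\subset W_k$ put
$$\phi_A=\prod_{i\in A}D_i\prod_{j\in W_k\setminus A}\Pi_j\,\phi .$$
These functions are orthogonal and sum to $\phi$. Each term of $\phi$ involves at most $(r+1)^2$ sites, so $\phi_A=0$ when $|A|>(r+1)^2$. Therefore
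$$\sum_{i\in W_k}\|D_i\phi\|^2=\sum_A|A|\,\|\phi_A\|^2\le(r+1)^2\|(I-H_k)\phi\|^2 .$$
By (3) and Lemma 7,
$$\Sigma_0-\Sigma_C\le(r+1)^2\|g\|^2\,\frac{\operatorname{Var}\phi}{\mathcal E(\phi)}\lesssim r^bn^{2-a}\|g\|^2 .$$
Divide by $\Sigma_0\ge\tau\|g\|^2$. The statement for $T_1$ and $T_2$ follows from Proposition 2. ∎

**Proof of Proposition 3.** Let $x_1,\dots,x_N$ follow the Ising model on a ring with coupling $\eta>0$, and add an independent fair spin $x_*$. Take $g=\sum_{i=1}^Nx_i$ and any single-site sweep. With $\gamma=\tanh2\eta$, put
$$z_i=D_ix_i=x_i-\gamma(x_{i-1}+x_{i+1})/2 .$$
Then $Lg=\sum_iz_i=(1-\gamma)g$, so $\tau=1/(1-\gamma)$.

Every $\hat g_k$ is linear in $x_1,\dots,x_N$. So $u_*=0$, and $u_i$ is a multiple of $z_i$. The $z_i$ are linearly independent because $\gamma<1$. Hence (1) forces $u_i=\tau z_i$.

Take $f=g+\beta x_*$, with $\beta$ chosen so that $N\|z_1\|^2/(N\|z_1\|^2+\beta^2)=\rho$. Then $v$ is proportional to $(z_1,\dots,z_N,\beta x_*)$. The optimal fixed weight gives
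$$\Sigma_C=(1-\rho)\Sigma_0,\qquad\kappa^{1/2}=\rho\kappa_0^{1/2}+1-\rho,$$
where $\kappa_0$ is the kurtosis of $z_1$.

As $N\to\infty$, we have $\chi\to e^{2\eta}$ and $\pi(x_{i-1}\ne x_{i+1})\to(1-\tanh^2\eta)/2$. Now let $\eta\to\infty$, so that this probability is asymptotic to $2e^{-2\eta}$. On this event $|z_i|=1$. Off it, $|z_i|\le2$ and $z_i$ has conditional variance $1-\gamma^2=O(e^{-4\eta})$. So $\kappa_0\sim e^{2\eta}/2$, while $\tau\sim e^{4\eta}/2$. Along a sequence in which $N$ grows fast enough with $\eta$, we get $\tau/\chi\to\infty$ and $\kappa_0\chi/\tau\to1$. Hence $\varepsilon\to\rho$. ∎
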